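\documentclass{article}
\usepackage[a4paper,left=30mm,right=30mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\renewcommand{\div}{\operatorname{div}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\Large\bf A single player chasing a slower mass of agents:\\ the pursuit exponent up to an absolute constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single player with maximal speed $v$ tries to have as much as possible of a mass of agents within distance $r$. The mass flees according to a continuity equation, with speed at most $c<v$. Its velocity fields are regular in space, but no bound on their derivatives is prescribed. Assume that $d\ge2$, that the initial density in $\R^d$ is bounded with compact support, and that the player starts away from the mass and has time to reach it. We prove that, for small $r$, the values of the game with running payoff lie between two powers of $r$ whose exponents differ from $(d-1)(v+c)/(v-c)$ by at most a constant independent of the dimension and of the speeds. The mass obtains its bound by reflecting the velocity of the player, and this gives the best possible exponent among densities that travel rigidly with him. On the line we compute the value of the game with final payoff in closed form, for all speeds and all bounded compactly supported initial densities. We also estimate the probability that a blind searcher finds a slower hider who sees him.
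\end{abstract}

\noindent\textbf{Mathematics Subject Classification.} Primary: 49N70; Secondary: 49N75; 35Q49; 91A24.

\section{Introduction}

This paper determines, up to a bounded error in the exponent, how much of a fleeing population one faster pursuer can reach. The setting is the zero-sum differential game between a single player and a mass of agents introduced by Bagagiolo, Capuani and Marzufero \cite{BCM}.

The position $x(t)$ of the player and the density $m(\cdot,t)$ of the mass evolve in $\R^d$ according to
\begin{equation}\label{dyn}
x'(t)=\alpha(t),\qquad m_t+\div(\beta m)=0,\qquad |\alpha|\le v,\quad|\beta|\le c,
\end{equation}
starting from $x_0$ and $m_0$. The mass near the player, and the running payoff, are
\begin{equation}\label{payoff}
\cM_r(t)=\int_{|y-x(t)|\le r}m(y,t)\,dy,\qquad J_r(\alpha,\beta)=\int_0^T\cM_r(t)\,dt.
\end{equation}
The player maximizes the payoff and the mass minimizes it.

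Our motivation comes from the two one-dimensional examples in \cite[\S5]{BCM}. In the first, the player flees, the payoff is $\cM_r(T)$, and a formula for the value is proposed as an ansatz. In the second, the player pursues, the payoff depends only on the barycenter, and the mass moves rigidly. The case identified there as difficult is the one where the mass has to change its shape. We combine the local payoff of the first example with the roles of the second. A single slower agent is always caught, whereas a mass can answer each choice of its pursuer by splitting. We want to know how much this is worth.

For $c<v$ put
\begin{equation}\label{lambda}
\Theta=\frac{v+c}{v-c},\qquad \lambda=1+(d-1)\Theta.
\end{equation}
Let $d\ge2$, let $m_0$ be bounded with compact support, and assume $0<\operatorname{dist}(x_0,\supp m_0)<(v-c)T$. Our main result, Theorem \ref{main}, says that for small $r$:
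\begin{itemize}
\item the mass can ensure $\cM_r(t)\le Cr^{\lambda}$ at all times;
\item the player can ensure $\cM_r(t)\ge\kappa r^{N}$ at some time, for any fixed
$$N>\min\{d\Theta,\ (d-1)\Theta+C_0\},$$
where $C_0$ is an absolute constant.
\end{itemize}
Hence the upper and lower values of $J_r$ lie between $\kappa r^{N+1}$ and $Cr^\lambda$. The exponent is thus $(d-1)(v+c)/(v-c)+O(1)$, uniformly in $d$, $v$ and $c$, to be compared with $d$ for a mass at rest. Its leading term is exact both when $c\uparrow v$ in a fixed dimension and when $d\to\infty$.

Both strategies are explicit. Each agent reflects the velocity of the player in the line that joins them, and multiplies it by $c/v$. This carries the density $|y-x(t)|^{\lambda-d}$ along with the player, whatever he does. The player maximizes a weighted mass over all directions and scales, and runs in the best direction. The optimality conditions of this maximization show that the maximum increases, whatever the mass does.

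Two further results are exact. No density that travels rigidly with the player has an exponent better than $\lambda$ (Theorem \ref{formations}). On the line, the game with final payoff $\cM_r(T)$ has an explicit value, for all speeds and all bounded compactly supported densities (Theorem \ref{line}).

We point out two limitations. First, we do not find the exact exponent for general strategies in Euclidean dimension $d\ge2$, and we do not compute $C_0$. Second, in \cite{BCM} some derivatives of $\beta$ are bounded by a fixed constant $M$, while here $M$ is free. Our guarantees for the player hold for every $M$. Those for the mass hold when $M$ is large enough, depending on $r$ and, in Theorem \ref{line}, on the desired accuracy.

Section \ref{s:mass} studies the densities that can travel with the player. Section \ref{s:model} sets up the game and proves the bound for the mass. Section \ref{s:main} constructs the strategy of the player and proves the main theorem. Section \ref{s:two} treats the game on the line and a search game.

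We close the introduction with the related literature. Games on densities or measures have mostly been studied through existence of a value and uniqueness for the Isaacs equation; see \cite{CQ,MQ,BCM}, and \cite{CS} for a game with a blind player. Models of a predator in a continuum of prey, such as \cite{CL,CK}, prescribe the reaction of the prey instead of optimizing it. We know of no earlier estimate of the order of the value of \eqref{dyn}--\eqref{payoff}.

The closest quantitative results concern the opposite roles, with many slow guards following a fast evader on a grid. Densities attached to the position of the evader are used in \cite{CMNP}. Gillott \cite{Gil} finds the order of the number of guards needed at a fixed time against an evader of speed two, and the repeated halving in \S\ref{ss:line} is analogous to his argument. In the princess and monster game of Isaacs \cite{Isa} neither player sees the other, and Gal \cite{Gal} proved that the capture time in a bounded convex region is of order $r^{-(d-1)}$. Games on graphs where the evader sees more than the pursuer are studied in \cite{IK}.

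Several ideas in the proofs have older sources. Reflecting an increment is the basis of the mirror coupling \cite{LR}. Balls through the origin, which are level sets of our test functions, solve the isoperimetric problem with density $|z|^p$ \cite{BBCLT}. The strategy of the player is a form of extremal aiming \cite{KS}, and maximizing a Gaussian integral over centers and scales recalls the entropy of \cite{CM}. We use no theorem from these works.

\section{On the continuity equation for a fleeing mass}\label{s:mass}

Until Section \ref{s:two} we assume $d\ge2$ and $0<c<v$, and we put $n=d-1$. In the proofs of Sections \ref{s:mass}--\ref{s:main} we choose the unit of time so that $v=1$. We write $\hat z=z/|z|$, denote by $B(x,r)$ the closed ball, and set $B_r=B(0,r)$.

If the player has velocity $a$, a density of the form $\rho(y-x(t))$ solves the continuity equation with the field $b(y-x(t))$ exactly when $\div(\rho(b-a))=0$.

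\begin{definition}
A \emph{formation} is a nonzero function $0\le\rho\in L^1_{\rm loc}(\R^d)$ such that, for every $a$ with $|a|\le v$, there is a measurable field $b$ with $|b|\le c$ and $\div(\rho(b-a))=0$ in the sense of distributions.
\end{definition}

\begin{theorem}\label{formations}
The function $\rho^*(z)=|z|^{\lambda-d}$ is a formation, with the field
\begin{equation}\label{mirror}
b(z)=R(z)a:=\frac cv\big(2(a\cdot\hat z)\hat z-a\big).
\end{equation}
Its integral over $B_r$ is a constant times $r^\lambda$. No formation satisfies $\int_{B_r}\rho=o(r^\lambda)$ as $r\to0$.
\end{theorem}

\begin{proof}
We have $|b|=c|a|$ and, for $z\ne0$,
$$
\div b=2cn\,\frac{a\cdot\hat z}{|z|},\qquad (b-a)\cdot\nabla\log\rho^*=-(1-c)(\lambda-d)\frac{a\cdot\hat z}{|z|}.
$$
The two terms cancel, because $\lambda-d=2cn/(1-c)$. Since $\rho^*(b-a)$ is locally bounded and $d\ge2$, its divergence vanishes across the origin as well.

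Now let $\rho$ be a formation with $\int_{B_r}\rho=o(r^\lambda)$. As $\lambda>2$, the function $\rho|z|^{-2}$ is locally integrable. Fix a unit vector $a$ and put $u=a\cdot\hat z$ and $q=u/|z|$. Then
$$
|\nabla q|=|z|^{-2},\qquad -a\cdot\nabla q=(2u^2-1)|z|^{-2}.
$$
Let $f\in C^1(\R)$ be nondecreasing, with $f(0)=0$ and with $f'$ compactly supported in $]0,+\infty[$. The function $f(q)$ is bounded, has bounded support, and is $C^1$ off the origin. It can be used as a test function, since cutting it off in $B_\ep$ produces an error $O(\ep^{-1}\int_{B_\ep}\rho)$. Using $|b|\le c$ we get
$$
\int\rho\,f'(q)\,\frac{2u^2-1-c}{|z|^2}\,dz\le0.
$$
By dominated convergence we may take $f'(q)=q^{\lambda-2}$ for $1/r_2<q<1/r_1$ and $f'=0$ otherwise, where $0<r_1<r_2$.

We average over $a$ on the unit sphere. Then $u$ has density proportional to $(1-u^2)^{n/2-1}$, and
$$
u^{\lambda-2}(2u^2-1-c)(1-u^2)^{n/2-1}=-\frac{1-c}{n}\,\frac{d}{du}\Big[u^{\lambda-1}(1-u^2)^{n/2}\Big].
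$$
Integrating over $|z|/r_2<u<\min\{1,|z|/r_1\}$, we find $H(r_2)\le H(r_1)$, where
$$
H(r)=r^{1-\lambda}\int_{B_r}\frac{\rho(z)}{|z|}\Big(1-\frac{|z|^2}{r^2}\Big)^{n/2}dz.
$$
Our assumption gives $H(r)\to0$ as $r\to0$. Hence $H\equiv0$ and $\rho=0$, a contradiction.
\end{proof}

\begin{remark}\label{smooth}
The field \eqref{mirror} is discontinuous at the origin. Let $\chi_r\ge0$ be a smooth mollifier supported in $B_r$, and put $\rho_r=\rho^**\chi_r$ and $R_r=\big((\rho^*R)*\chi_r\big)/\rho_r$. These are smooth, $\rho_r>0$, and for every $a$
$$
|R_ra|\le\frac cv|a|,\qquad \div\big(\rho_r(R_ra-a)\big)=0,\qquad (|z|-r)_+^{\lambda-d}\le\rho_r(z)\le(|z|+r)^{\lambda-d}.
$$
\end{remark}

\section{The differential game model: the bound for the mass}\label{s:model}

The set $\cA$ of controls of the player consists of the measurable $\alpha:[0,T]\to\R^d$ with $|\alpha|\le v$. The set $\cB$ of controls of the mass consists of the measurable $\beta:\R^d\times[0,T]\to\R^d$ with $|\beta|\le c$, such that the norm of $\beta(\cdot,t)$ in $W^{2,\infty}\cap H^1$ is essentially bounded in $t$. The density $m(\cdot,t)$ is the image of $m_0$ under the flow of $\beta$. We call the trajectories of this flow \emph{agents}.

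A strategy $\gamma:\cB\to\cA$ or $\delta:\cA\to\cB$ is \emph{non-anticipating} if its output on $[0,t]$ depends only on its input on $[0,t]$, for every $t$. For a payoff $J$, the two values in the sense of \cite{EK} are
$$
\overline V=\sup_\gamma\inf_{\beta\in\cB}J(\gamma[\beta],\beta),\qquad \underline V=\inf_\delta\sup_{\alpha\in\cA}J(\alpha,\delta[\alpha]),
$$
where $\gamma$ and $\delta$ are non-anticipating. The value studied in \cite{BCM} corresponds to $-\overline V$, since there the player minimizes.

We call a strategy \emph{stepwise} if there is a partition $0=t_0<\dots<t_l=T$ such that its output on $[t_j,t_{j+1}]$ depends only on its input on $[0,t_j]$.

\begin{lemma}\label{step}
If a stepwise strategy of the player ensures $J\ge A$ against every $\beta$, then both values are at least $A$. If a stepwise strategy of the mass ensures $J\le A$ against every $\alpha$, then both values are at most $A$.
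\end{lemma}

\begin{proof}
Let $\gamma$ be such a strategy of the player. It is non-anticipating, so $\overline V\ge A$. Given a non-anticipating $\delta$, iterate $\gamma\circ\delta$ starting from any control. Each iteration fixes the control on one more interval of the partition. After $l$ iterations we obtain $\alpha=\gamma[\delta[\alpha]]$, and so $J(\alpha,\delta[\alpha])\ge A$. Hence $\underline V\ge A$. The second statement is symmetric.
\end{proof}

From now on $m_0$ is a bounded probability density with compact support, and $D=\operatorname{dist}(x_0,\supp m_0)$.

\begin{proposition}\label{upper}
Let $D>0$. There is $C$ such that, for every $r\le D/2$, the mass has a stepwise strategy ensuring $\cM_r(t)\le Cr^\lambda$ for all $t\in[0,T]$.
\end{proposition}

\begin{proof}
Let $\tilde x(t)=x((t-r)_+)$ be the delayed position of the player. The mass uses
$$
\beta(y,t)=\psi(y)\,R_r(y-\tilde x(t))\,\tilde x'(t),
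$$
where $0\le\psi\le1$ is smooth, has compact support, and equals $1$ on a neighborhood of all points within distance $cT$ of $\supp m_0$. This control belongs to $\cB$, and the strategy is stepwise because of the delay.

Along an agent $y(t)$ starting in $\supp m_0$, both $m(y(t),t)$ and $\rho_r(y(t)-\tilde x(t))$ solve the equation $w'=-(\div\beta)w$. For the second one this follows from Remark \ref{smooth}. Their ratio is therefore constant, and
$$
m(y,t)\le\|m_0\|_\infty(D/2)^{d-\lambda}\,\rho_r(y-\tilde x(t)).
$$
On $B(x(t),r)$ we have $|y-\tilde x(t)|\le2r$, hence $\rho_r(y-\tilde x(t))\le(3r)^{\lambda-d}$. Integrating over this ball gives the claim.
\end{proof}

\begin{remark}
If $(v-c)T<D$, the agents can run radially away from $x_0$, and the payoff is zero for small $r$. So the condition on the horizon in the next theorem cannot be weakened, except possibly for the case of equality.
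\end{remark}

\section{The pursuit exponent}\label{s:main}

\begin{theorem}\label{main}
There is an absolute constant $C_0$ with the following property. Let $d\ge2$ and $0<c<v$. Let $m_0$ be a bounded probability density with compact support such that $0<D<(v-c)T$. Let $\Theta,\lambda$ be as in \eqref{lambda}, and let
\begin{equation}\label{N}
N>\min\{d\Theta,\ (d-1)\Theta+C_0\}.
\end{equation}
Then there are $\kappa,C>0$, independent of $r$, such that for all small $r$:
\begin{itemize}
\item[$(i)$] the mass has a stepwise strategy ensuring $\max_{t\le T}\cM_r(t)\le Cr^\lambda$;
\item[$(ii)$] the player has a stepwise strategy ensuring $\max_{t\le T}\cM_r(t)\ge\kappa r^N$;
\item[$(iii)$] both values of the game with payoff $J_r$ belong to $[\kappa r^{N+1},\,Cr^\lambda]$.
\end{itemize}
\end{theorem}

The proof rests on a definition and three lemmas. Recall that $v=1$. The positive constants $C,\kappa$ may change from line to line.

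Let $P\subset\R^d$ be closed and let $F:\R^d\times P\to[0,+\infty[$ be continuous. Given $N>0$ and a finite measure $\mu$ with bounded support, put
$$
\Psi_\mu(p,\tau)=\tau^{-N}\int F(z/\tau,p)\,d\mu(z),\qquad p\in P,\ \tau>0.
$$
Here $z$ is the position of an agent relative to the player, $p$ is an aiming parameter, and $\tau$ is a scale.

\begin{definition}\label{kernel}
$F$ is an \emph{aiming kernel of order $N$} if the following conditions hold.
\begin{itemize}
\item[\rm(K1)] $F$ is $C^2$ in $z$, and $F,\nabla_zF,\nabla_z^2F$ are bounded. Moreover $F(z,p)\le C(|z|+|p|)^{-N-1}$, and for each $z\ne0$ there is $p$ with $F(z,p)>0$.
\item[\rm(K2)] There is $\sigma\in]0,1]$ such that, whenever $\Psi_\mu$ attains a positive maximum over $P\times[1/2,+\infty[$ at a point $(p,1)$, some unit vector $a$ satisfies
$$
\int\big(-a\cdot\nabla_zF(z,p)-c\,|\nabla_zF(z,p)|\big)\,d\mu(z)\ge\sigma\,\Psi_\mu(p,1).
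$$
\end{itemize}
\end{definition}

The integral in (K2) is the worst possible rate of change of $\Psi_\mu(p,1)$ when the player runs in the direction $a$.

At any time the player may \emph{select} a set of agents and ignore the others. He knows their distribution at later times, since it is determined by the past of $\beta$.

\begin{lemma}\label{gather}
Suppose that an aiming kernel of order $N$ exists. Then there are $K,\kappa>0$ with the following property. Let $0<r\le\eta$, and let the selected agents be within distance $\eta$ of the player. Then he has a stepwise strategy such that, after a time at most $K\eta$, a fraction at least $\kappa(r/\eta)^N$ of them is within distance $r$. The strategy uses a fixed time step and finitely many velocities.
\end{lemma}

\begin{proof}
Let $\mu$ be the distribution of the selected agents relative to the player, normalized to have mass one. Put $\tau_*=r/\Lambda$, where $\Lambda\ge1$ is a constant to be fixed, and
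$$
\Phi=\max\{\Psi_\mu(p,\tau):p\in P,\ \tau\ge\tau_*\}.
$$
The maximum is attained, by (K1). By (K1) and compactness there are finitely many $p_i$ with $\sum_iF(z,p_i)\ge\kappa$ for $1\le|z|\le2$. Therefore
\begin{equation}\label{annulus}
\mu(\{s\le|z|\le2s\})\le Cs^N\Phi\qquad\text{for all }s\ge\tau_*.
\end{equation}

\emph{The initial value.} If $\mu(B_r)\ge1/2$ there is nothing to prove. Otherwise we sum \eqref{annulus} over $s=2^ir\le\eta$, $i\ge0$, and find that the initial value $\Phi_0$ of $\Phi$ satisfies
\begin{equation}\label{start}
\Phi_0\ge\kappa_0\eta^{-N}
\end{equation}
for a constant $\kappa_0>0$.

\emph{The strategy.} Fix a step $h\le\tau_*$ and a finite $(h/\tau_*)$-net of the unit sphere. At the beginning of the $j$-th step let $(p_j,\tau_j)$ be a maximum point and let $\Phi_j$ be the maximum. If $\tau_j<2\tau_*$, the player stops. Otherwise (K2) applies to $\mu$ rescaled by $\tau_j$, and gives a direction $a$. The player runs for a time $h$ with a velocity $a'$ of the net such that $|a'-a|\le h/\tau_*$.

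During this step the relative position of each agent changes by $-ha'$ plus a vector of length at most $ch$. We keep $(p_j,\tau_j)$ fixed and use Taylor's formula, (K1) and (K2). This gives
$$
\Phi_{j+1}\ge\Phi_j+\frac{\sigma h}{\tau_j}\Phi_j-\frac{C_1h^2}{\tau_j\,\tau_*^{N+1}}
$$
for a constant $C_1$. Choose $h$ so small that $C_1h\tau_*^{-N-1}\le\sigma\kappa_0\eta^{-N}/2$. By \eqref{start} and induction,
\begin{equation}\label{growth}
\Phi_{j+1}\ge\Big(1+\frac{\sigma h}{2\tau_j}\Big)\Phi_j.
\end{equation}
Since $F$ is bounded, $\Phi_j^{-1/N}\ge\kappa\tau_j$. As $h\le\tau_j$, \eqref{growth} implies $\Phi_{j+1}^{-1/N}\le\Phi_j^{-1/N}-\kappa h$. Together with \eqref{start}, this shows that the player stops after a time at most $K\eta$.

\emph{The final position.} When he stops we have $\Phi\ge\kappa_0\eta^{-N}$, and the maximum point has $\tau<2\tau_*$. By (K1), $\tau^{-N}F(z/\tau,p)\le C\tau|z|^{-N-1}$. So, by \eqref{annulus}, the region $|z|>r$ contributes to $\Phi$ at most
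$$
C\tau\sum_{i\ge0}(2^ir)^{-N-1}(2^ir)^N\Phi\le\frac{C}{\Lambda}\Phi,
$$
with $C$ independent of $\Lambda$. Fix $\Lambda$ so that this is at most $\Phi/2$. Then $\Phi/2\le C\tau_*^{-N}\mu(B_r)$, which gives $\mu(B_r)\ge\kappa(r/\eta)^N$.
\end{proof}

In the next two proofs $(p,1)$ is a maximum point as in (K2), and $\E$ is the expectation for the probability measure $F(z,p)\,d\mu(z)/\Psi_\mu(p,1)$.

\begin{lemma}\label{gauss}
The function $F(z,p)=\exp(-|z-p|^2-c|p|^2)$, with $P=\R^d$, is an aiming kernel of every order $N>d\Theta$.
\end{lemma}

\begin{proof}
Condition (K1) is clear. Put $\zeta=z-p$ and $\Sigma=\E|\zeta-cp|^2$. The gradient of $\Psi_\mu$ in $p$ vanishes and its Laplacian in $p$ is nonpositive, so that
$$
\E\zeta=cp,\qquad \Sigma\le\Sigma_0:=\frac{d(1+c)}2,\qquad \E|\zeta|^2=c^2|p|^2+\Sigma.
$$
Differentiating in $\tau$ with $\tau p$ held fixed gives $N=2(\E|\zeta|^2+c|p|^2)$, that is,
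$$
c(1+c)|p|^2=N/2-\Sigma.
$$
In particular $|p|^2\le N/(2c)$. Since $d\Theta/2=\Sigma_0/(1-c)$, we also get
$$
|p|^2-\E|\zeta|^2=\frac{1-c}{c}\Big(\frac N2-\Sigma\Big)-\Sigma\ge\frac{1-c}{2c}(N-d\Theta)>0.
$$
Take $a=p/|p|$. As $\nabla_zF=-2\zeta F$, the integral in (K2) divided by $\Psi_\mu(p,1)$ equals
$$
2\,\E\big[a\cdot\zeta-c|\zeta|\big]\ge2c\Big(|p|-\sqrt{\E|\zeta|^2}\Big)\ge c\,\frac{|p|^2-\E|\zeta|^2}{|p|}.
$$
This is bounded below by a positive constant independent of $\mu$.
\end{proof}

The Gaussian kernel pays the factor $\Theta$ in all $d$ directions. The next kernel pays it only in the $d-1$ directions transversal to the chase.

\begin{lemma}\label{sharp}
There is an absolute constant $C_0\ge4$ such that, for every $N\ge n\Theta+C_0$, the function
$$
F(z,p)=\frac{p\cdot z}{|z|^{2N}}\exp\Big(-\frac1{p\cdot z}\Big)\quad\text{if }p\cdot z>0,\qquad F(z,p)=0\quad\text{otherwise},
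$$
with $P$ the unit sphere, is an aiming kernel of order $N$.
\end{lemma}

\begin{proof}
The exponential absorbs all negative powers of $p\cdot z$, and $p\cdot z\le|z|$. Hence $F$ is smooth, and it is bounded together with its derivatives in $z$. Also $F\le|z|^{1-2N}$, so (K1) holds.

We prove (K2) with $a=p$. In the rest of this proof all constants, including those implicit in $O(\cdot)$, are absolute. On the half-space $a\cdot z>0$, let $\varphi$ be the angle between $a$ and $z$, and put
$$
S=\frac1{a\cdot z},\qquad X=\frac SN,\qquad \ep=X+\frac1N-1>-1,\qquad \cE=\frac1N+\ep^2.
$$

\emph{Maximality in the scale.} For $|\theta|\le1/2$ we have
$$
\Psi_\mu(a,1-\theta)=(1-\theta)^{N-1}\,\E\big[e^{\theta S}\big]\,\Psi_\mu(a,1).
$$
Therefore $\E e^{\theta S}\le(1-\theta)^{-(N-1)}$, with equality at $\theta=0$. Differentiating gives $\E S=N-1$. Since $N\ep=S-(N-1)$ and $-\log(1-\theta)-\theta\le\theta^2$, we also get $\E e^{\theta N\ep}\le e^{N\theta^2}$. The choice $\theta=\pm N^{-1/2}$ shows that $\E e^{\sqrt N|\ep|}\le2e$, and hence
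\begin{equation}\label{moments}
\E\,\cE\le\frac CN,\qquad \E\,\cE^2\le\frac C{N^2}.
\end{equation}

\emph{Maximality in the direction.} The spherical Laplacian of $a\mapsto f(a\cdot z)$ is
$$
\big(|z|^2-(a\cdot z)^2\big)f''-n(a\cdot z)f'.
$$
For $f(s)=se^{-1/s}$ this equals $\big(S^2\tan^2\varphi-n(1+S)\big)f$. The Laplacian of $\Psi_\mu(\cdot,1)$ is nonpositive at $a$, and $\E(1+S)=N$. Thus
\begin{equation}\label{angle}
\E\big[X^2\tan^2\varphi\big]\le\frac nN.
\end{equation}

\emph{A pointwise inequality.} Direct differentiation gives $\nabla_zF=-N^2XF\,w$, where $w=2\cos\varphi\,\hat z-(1+\ep)a$. Moreover
$$
a\cdot w=1-\ep-2\sin^2\varphi,\qquad |w|^2=(1-\ep)^2+4\ep\sin^2\varphi.
$$
The integral in (K2) is $N^2\Psi_\mu(a,1)\,\E G$, with $G=X\,a\cdot w-cX|w|$. Put
$$
Y=X(1-\ep),\qquad Z=X(1+c\,\ep X),\qquad \omega=\frac{1+c}2.
$$
Note that $Z\ge0$, because $\ep X\ge-1/4$. From
$$
X|w|\le\frac{1+X^2|w|^2}2=Y+\frac{(1-Y)^2}2+2\ep X^2\sin^2\varphi
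$$
we obtain
$$
G\ge(1-c)Y-\frac{(1-Y)^2}2-2Z\sin^2\varphi.
$$
By the inequality of arithmetic and geometric means,
$$
Z\sin^2\varphi-\omega^2X^2\tan^2\varphi=Z+\omega^2X^2-\Big(Z\cos^2\varphi+\frac{\omega^2X^2}{\cos^2\varphi}\Big)\le\big(\sqrt Z-\omega X\big)^2.
$$
Consequently
\begin{equation}\label{point}
G+2\omega^2X^2\tan^2\varphi\ge(1-c)Y-\frac{(1-Y)^2}2-2\big(\sqrt Z-\omega X\big)^2.
\end{equation}

The right-hand side of \eqref{point} does not depend on $\varphi$, and we claim that it has no first-order term in $\ep$. First, $Y=1-\ep^2-(1-\ep)/N=1+O(\cE)$. Next,
$$
Z=1+2\omega\ep-\frac1N+c\,\ep(X^2-1).
$$
For $|\ep|\le1$ this gives $Z=1+2\omega\ep+O(\cE)$. Since $|\sqrt Z-(1+Z)/2|\le(Z-1)^2/2$, it follows that $\sqrt Z=1+\omega\ep+O(\cE)$. The last estimate also holds for $\ep>1$, because then $\sqrt Z\le C\ep^{3/2}$. In all cases
$$
\sqrt Z-\omega X=\frac{1-c}2+O(\cE).
$$
As $(1-c)-(1-c)^2/2=(1-c)\omega$, inequality \eqref{point} becomes
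$$
G+2\omega^2X^2\tan^2\varphi\ge(1-c)\omega-C\big((1-c)\cE+\cE^2\big).
$$

\emph{Conclusion.} We take expectations and use \eqref{moments} and \eqref{angle}. We have $2\omega^2=(1-c)\omega\Theta$ and $1/N\le1/\Theta\le1-c$, so
$$
\E G\ge\frac{1-c}{N}\Big(\omega\,(N-n\Theta)-C\Big).
$$
Here $\omega\ge1/2$ and $C$ is absolute. If $C_0\ge2C+2$, then $\E G\ge(1-c)/N$, and (K2) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Statement $(i)$ is Proposition \ref{upper}.

For $(ii)$, Lemma \ref{gauss} or Lemma \ref{sharp} provides an aiming kernel of order $N$. Let $K$ be the constant of Lemma \ref{gather}. Fix $\ep\in]0,1-c[$ and $h>0$, independently of $r$, so small that
\begin{equation}\label{time}
\frac{D}{1-c-\ep}+h+2Kh<T.
\end{equation}
Take $\xi_0\in\supp m_0$ at distance $D$ from $x_0$, and select the agents in $B(\xi_0,\ep h)$. They have positive mass.

Suppose that at time $jh$ the selected agents are in $B(\xi_j,\ep h)$, and that $|\xi_j-x(jh)|>h$. The player runs towards $\xi_j$ for a time $h$. The selected agents are then in $B(\xi_j,(c+\ep)h)$. He covers this ball, in a fixed way, by finitely many balls of radius $\ep h$ centered in it. He keeps only the selected agents in the heaviest of these balls, and calls its center $\xi_{j+1}$. Each such step reduces $|\xi_j-x(jh)|$ by at least $(1-c-\ep)h$, and retains a fixed fraction of the selected mass.

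After a time at most $D/(1-c-\ep)+h$, a mass bounded below independently of $r$ is therefore within distance $2h$ of the player. He now applies Lemma \ref{gather} with $\eta=2h$, using a time step that divides $h$. By \eqref{time}, this proves $(ii)$, at a time bounded away from $T$.

For $(iii)$, the upper bound follows from $(i)$ and Lemma \ref{step}. For the lower bound we apply $(ii)$ with radius $r/2$. The agents within distance $r/2$ of the player remain within distance $r$ for a further time $r/4$. Hence $J_r\ge\kappa r^{N+1}$, and Lemma \ref{step} applies again.
\end{proof}

\section{Two further games}\label{s:two}

\subsection{The game on the line with a final payoff}\label{ss:line}

Let $d=1$, let $v,c,r>0$ be arbitrary, and take the payoff $J=\cM_r(T)$. This is the first example of \cite{BCM} with the roles exchanged, with arbitrary speeds, and with no prescribed bound on the derivatives of $\beta$. Put $\vartheta=v/(v+c)$ and
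$$
L_1=0,\qquad L_k=2r\sum_{j=1}^{k-1}\vartheta^{\,1+\lfloor\log_2j\rfloor}\quad(k\ge2).
$$
If the player is at $x$ and the remaining time is $s$, put
$$
I(x,s)=\big[x-r-(v-c)s,\ x+r+(v-c)s\big],\qquad \ell_k(s)=L_k+2r-2cs.
$$
The interval $I(x,s)$ is empty if its endpoints are reversed.

\begin{theorem}\label{line}
For every bounded probability density $m_0$ with compact support, both values of the game with payoff $\cM_r(T)$ are equal to
\begin{equation}\label{formula}
U_r=\sup\Big\{\frac1k\int_Qm_0\ :\ k\ge1,\ Q\subset I(x_0,T)\text{ an interval},\ |Q|\le\ell_k(T)\Big\},
\end{equation}
where the supremum of the empty set is $0$.
\end{theorem}

The increments of $L_k$ satisfy $L_{k+1}-L_k=\vartheta(L_{\lfloor k/2\rfloor+1}-L_{\lfloor k/2\rfloor})$ for $k\ge2$, and they are nonincreasing. Induction and concavity then give
\begin{equation}\label{rec}
L_i+L_j+2r\le\Big(1+\frac cv\Big)L_{i+j},\qquad\text{with equality if }|i-j|\le1.
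\end{equation}

The strategy of the mass comes from a lemma on finitely many agents. We call a finite family of points \emph{sparse at $(x,s)$} if those in the interior of $I(x,s)$, listed as $y_1\le y_2\le\dots$, satisfy $y_j-y_i\ge\ell_{j-i}(s)$ for all $i<j$. At $s=0$ this means that at most one point lies in $]x-r,x+r[$.

\begin{lemma}\label{sparse}
Let a family be sparse at $(x,s)$, let $0<h\le s$, and let $|x^+-x|\le vh$. Then each point can be moved by at most $ch$ so that the family becomes sparse at $(x^+,s-h)$.
\end{lemma}

\begin{proof}
Write $s^+=s-h$ and $\ell_k^+=\ell_k(s^+)=\ell_k(s)+2ch$. Let $A,B$ be the left and right endpoints in the definition of $I(x^+,s^+)$. Move the points $y\le A+ch$ to $y-ch$, and the other points $y\ge B-ch$ to $y+ch$. None of these ends in $]A,B[$.

The remaining points lie in $]A+ch,B-ch[$, which is contained in the interior of $I(x,s)$. List them as $y_1\le y_2\le\dots$, and put
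$$
y_j^+=\max\Big\{y_j-ch,\ \max_{i<j}\big(y_i-ch+\ell^+_{j-i}\big)\Big\}.
$$
Sparseness gives $y_j^+\le y_j+ch$. Also $y_j^+$ is nondecreasing in $j$, and $y_j^+\ge y_j-ch>A$.

Suppose that $j<l$, $y_l^+<B$ and $y_l^+-y_j^+<\ell^+_{l-j}$. Since $y_l^+\ge y_j-ch+\ell^+_{l-j}$, we must have $y_j^+=y_i-ch+\ell^+_{j-i}$ for some $i<j$. From $y_l^+\ge y_i-ch+\ell^+_{l-i}$ we deduce
$$
\ell^+_{l-i}<\ell^+_{j-i}+\ell^+_{l-j}\qquad\text{and}\qquad \ell^+_{l-i}<B-A.
$$
The second inequality says that $L_{l-i}<2vs^+$. By \eqref{rec} we then get $L_{j-i}+L_{l-j}+2r<L_{l-i}+2cs^+$. This means $\ell^+_{j-i}+\ell^+_{l-j}<\ell^+_{l-i}$, contradicting the first inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{line}]
\emph{The player.} We prove the following claim by induction on $k$. If the selected agents lie in an interval $Q\subset I(x,s)$ with $|Q|\le\ell_k(s)$, then the player can have a fraction $1/k$ of them within distance $r$ at the final time.

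Write $Q=[p-r+cs,\ q+r-cs]$. Enlarging $Q$ inside $I(x,s)$ if necessary, we may assume $p\le q$. Then $[p,q]\subset[x-vs,x+vs]$ and $q-p\le L_k$. The player can therefore be at $x'=(p+q)/2$ when the remaining time is $s'=(q-p)/(2v)$. At that time the selected agents are in $I(x',s')$. If $k=1$, then $s'=0$ and we are done.

Otherwise let $i=\lfloor k/2\rfloor$ and $j=\lceil k/2\rceil$. By \eqref{rec} and $L_k\ge2vs'$,
$$
\ell_i(s')+\ell_j(s')\ge2(v+c)s'+2r-4cs'=|I(x',s')|.
$$
Thus $I(x',s')$ is the union of two intervals of lengths at most $\ell_i(s')$ and $\ell_j(s')$. (If $\ell_i(s')<0$, the first is empty and the second is all of $I(x',s')$.) Either the first contains a fraction at least $i/k$ of the selected agents, or the second contains a fraction at least $j/k$. The player selects that part and uses the induction hypothesis.

Only finitely many decision times can occur, so the strategy is stepwise. Hence both values are at least $U_r$.

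\emph{The mass.} Fix $r'>r$, a number $u>U_{r'}$ and an integer $\nu\ge1$. We use the notion of sparseness with radius $r'$. Choose finitely many points $y_1<y_2<\dots$ with mass exactly $u/\nu$ between consecutive ones, and with mass at most $u/\nu$ beyond each of the two extreme ones. Divide them into $\nu$ families according to their index modulo $\nu$.

Two points that are $k$ places apart in one family enclose the mass $ku>kU_{r'}$. If both are in $I(x_0,T)$, their distance therefore exceeds $\ell_k(T)$. So each family is sparse at $(x_0,T)$.

Take a time step $h$ dividing $T$. Apply Lemma \ref{sparse} to each family at each step, along the delayed path $x((t-h)_+)$. The endpoint of this path on each step is known at the beginning of the step. After each step we relabel all the points in increasing order, which does not increase the largest displacement. We then interpolate linearly in time, and obtain ordered trajectories $y_i(t)$ with speed at most $c$. At most $\nu$ of them end at distance less than $r'$ from $x(T-h)$.

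For $\ep\in]0,1[$, the trajectories $\bar y_i(t)=(1-\ep)y_i(t)+\ep y_i(0)$ are separated by a fixed positive distance. They are therefore agents of the admissible field
$$
\beta(y,t)=\sum_i\bar y_i'(t)\,\psi(y-\bar y_i(t)),
$$
where $0\le\psi\le1$ is smooth, $\psi(0)=1$, and $\psi$ has sufficiently small support. This defines a stepwise strategy.

If $vh+\ep cT<r'-r$, at most $\nu$ of these agents end in $[x(T)-r,x(T)+r]$. The flow preserves the mass between consecutive agents, so $\cM_r(T)\le(\nu+1)u/\nu$. Letting $\nu\to\infty$ and $u\downarrow U_{r'}$, we see that both values are at most $U_{r'}$.

Finally $U_{r'}\to U_r$ as $r'\downarrow r$. Indeed, for each $k$ the supremum over $Q$ in \eqref{formula} is continuous in $r$ because $m_0$ is bounded, and its contribution is at most $1/k$.
\end{proof}

\begin{remark}
In \eqref{formula} only the indices with $L_k\ge2cT-2r$ contribute, and the whole of $I(x_0,T)$ is allowed as soon as $L_k\ge2vT$.

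If $c<v$, then $L_k$ is comparable to $rk^{\log_2(2\vartheta)}$ for $k\ge2$. So, provided that $m_0$ has positive mass within distance $(v-c)T$ of $x_0$, the value is comparable to $r^{\lambda_1}$ as $r\to0$, where
$$
\lambda_1=\frac{\log2}{\log\big(2v/(v+c)\big)}.
$$

If $c=v$, as in \cite{BCM}, then $L_{2^j}=jr$. So, provided that $m_0$ has positive mass within distance $r$ of $x_0$, the value is comparable to $2^{-2cT/r}$ as $T\to\infty$.
\end{remark}

\subsection{A blind searcher and a hider who sees him}

A mass can be read as the law of one randomized agent whom the player cannot see. This leads to a one-sided version of the princess and monster game.

Let $d\ge2$ and $0<c<v$. A searcher starts at $x_0$, has speed at most $v$, and observes nothing. A hider chooses a starting point in a closed ball $\Omega$ of positive radius that does not contain $x_0$. She has speed at most $c$, and her position at time $t$ may depend on the path of the searcher up to time $t$. The searcher wins if their distance is at most $r$ at some time in $[0,T]$.

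\begin{proposition}
Assume that $|y-x_0|<(v-c)T$ for all $y\in\Omega$, and let $N$ satisfy \eqref{N}. Then there are $\kappa,C>0$ such that the following holds for small $r$. The searcher has a random path that wins with probability at least $\kappa r^N$ against every strategy of the hider. The hider has a randomized strategy against which every path wins with probability at most $Cr^{(d-1)\Theta}$.
\end{proposition}

\begin{proof}
Let the hider start uniformly in $\Omega$ and follow the field of Proposition \ref{upper} for the radius $2r$. If she comes within distance $r$ of the searcher, she spends a time at least $r/(v+c)$ within distance $2r$. The probability of this event is therefore at most $(v+c)J_{2r}/r\le Cr^{\lambda-1}$.

For the searcher, observe that the proof of Theorem \ref{main}$(ii)$ uses only two facts about the agents: their speed is at most $c$, and the player knows the distribution of the selected ones at each decision time. Start that strategy from the heaviest ball in a fixed finite cover of $\Omega$ by balls of radius $\ep h$ centered in $\Omega$, replacing $D$ by $\max_{y\in\Omega}|y-x_0|$. Its constants are then the same for all initial probability measures on $\Omega$. For given $r$, all the paths it can produce belong to one finite set $\mathcal X$, if the player stays still after stopping.

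Each strategy of the hider determines the subset of $\mathcal X$ that wins against it. Choosing one strategy for each subset that occurs, we obtain a finite matrix game. A mixed strategy of the hider in this game is a finite weighted population of agents, whose positions are determined by the past path of the searcher. Against it, the strategy above produces a path in $\mathcal X$ that wins with probability at least $\kappa r^N$. By the minimax theorem for matrix games, one probability measure on $\mathcal X$ achieves this bound against all strategies of the hider.
\end{proof}

\end{document}
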